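\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb F_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When is a selection rule a symmetry?\\ Converse theorems and hardness for quantum Fourier models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden unitary or antiunitary symmetry can remove all even or all odd frequencies from a quantum Fourier model. We ask whether a missing parity class always has such a cause. After discarding what the readout cannot see, it does in two regimes. If every qubit is encoded and then freely rotated, every such rule is time reversal, at any depth and for arbitrary gates. For Clifford-plus-rotation circuits with clean ancillas, every rule comes from a Pauli frame once the depth is polynomial, provided the generators are interacting and conserve at most $n-3$ independent Pauli strings on $n$ qubits. For Clifford-plus-rotation circuits in either regime, the rule itself is decidable in polynomial time. Free fermions behave differently. They obey rules that no frame explains, at arbitrarily large depth, and deciding a rule is coNP-complete even with one encoding gate. We also show that in fully rotated layered circuits any invertible non-unital qubit channel in the light cone breaks the rule, whatever the other gates and channels do.
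\end{abstract}

\section{Introduction}
The output of a circuit that encodes a scalar $x$ by Pauli rotations is a finite Fourier series $f(x,\theta)=\sum_\omega c_\omega(\theta)e^{i\omega x}$~\cite{schuld}. Sulimov and Lehmann~\cite{source} observed that many standard circuits satisfy
\begin{equation}\label{eq:rule}
f(x+\pi,\theta)=s\,f(x,\theta)\quad\text{for all }x,\theta,\qquad s=\pm1,
\end{equation}
and so lose half of their frequencies. They derived this selection rule from a \emph{frame}, a unitary or antiunitary symmetry carried through the circuit, and found Pauli frames by Gaussian elimination. A frame is sufficient for~\eqref{eq:rule}. Their census also contains several hundred parity-restricted spectra that they explain by a Pauli-path computation, whose cost can be exponential. When the frame checker finds nothing, can one conclude that there is no rule?

We show that the answer depends on the input layer and on the algebra of the gates. A freely rotated input makes the converse true for arbitrary gates (Theorem~\ref{thm:free}), and it leads to an exact local criterion for noisy circuits (Theorem~\ref{thm:noise}). Our main result removes the condition on the input layer: the converse holds for deep circuits with interacting Pauli generators (Theorem~\ref{thm:deep}). For free fermions it fails, and the problem becomes coNP-complete (Theorem~\ref{thm:hard}). For selection rules, the interacting circuits are thus the tractable ones.

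Earlier work obtains exact spectra by enumerating Pauli paths, in exponential time in general~\cite{nemkov,wiedmann}; Nemkov et al.\ relate this task to Boolean quadratic systems. Sufficient conditions come from pushing Pauli operators~\cite{fontana} or time reversal~\cite{source,xu} through a circuit. We know of no earlier converse. The orbits of Pauli strings under a set of generators are classical~\cite{janssen,brown,ssvz,seven} and underlie the classification of Pauli Lie algebras into free-fermionic and other types~\cite{aguilar,gargiulo}. Those results describe the strings reachable with unlimited use of the gates. Equation~\eqref{eq:rule} instead constrains a parity accumulated along the paths of one finite circuit, between a given input and a given readout. To pass from one to the other we prove a quantitative orbit lemma, in the spirit of the diameter bounds of~\cite{eberhard}, and use a growth argument of the kind in~\cite{babai}. The hardness proof combines conservation of Majorana degree (see~\cite{diaz}) with a coding problem from~\cite{bmvt}.

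\section{Results}
\subsection{Rules, frames and paths}
A circuit starts from $|0\rangle^{\otimes n}$ and ends with a Hermitian readout $O$. Write $R_P(t)=e^{-itP/2}$. The circuit may begin with a \emph{bare upload}, which applies $R_Y(x)$ once to each of some qubits. Every later gate is a fixed unitary, a trainable gate $e^{-i\theta_jH_j}$, or an encoding $e^{-i(x+\theta_j)H_j}$ with a trainable offset. Each parameter occurs once. We call~\eqref{eq:rule} \emph{the rule with sign $s$}.

Following~\cite{source}, a \emph{frame with sign $s$} is a unitary or antiunitary operator $F$, independent of $x$ and $\theta$, that evolves as follows. Initially it fixes $|0\rangle^{\otimes n}$ up to a phase. A fixed gate $W$ replaces it by $WFW^\dagger$. It must commute with each parameterised gate that it meets, at every angle, and an encoding with generator $H$ replaces it by $e^{-i\pi H}F$. At the end $F^{-1}OF=sO$. At each stage $F$ maps the state for $x$ to the state for $x+\pi$, so a frame implies the rule. A \emph{Pauli frame} has the form $P_FK^k$, with $P_F$ a Pauli string, $K$ complex conjugation and $k\in\{0,1\}$.

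A circuit is \emph{gate-level} if its fixed gates are Clifford, its other gates are Pauli rotations and $O$ is a Pauli string. We commute the Clifford gates into the readout and call the resulting generators $P_1,\dots,P_G$, in time order. Pauli strings up to phase form the space $V=\F^{2n}$, with $\ip vw=1$ exactly when $v$ and $w$ anticommute. Let $\Lambda=\{I,Z\}^{\otimes n}$.

A \emph{walk} through consecutive gates is a sequence of strings with
\[
v_j=v_{j-1}+a_jP_j,\qquad a_j\in\{0,1\},\qquad a_j\le b_j:=\ip{P_j}{v_{j-1}}=\ip{P_j}{v_j}.
\]
A walk may always stay put, and it may move at a gate with which it anticommutes. A \emph{path} is a walk through the whole circuit with $v_0\in\Lambda$ and $v_G=O$. The next lemma is a direct consequence of the expansion in~\cite{nemkov,wiedmann}.

\begin{lemma}[Path criterion]\label{lem:path}
A gate-level circuit has $f\equiv0$ if and only if it has no path. It obeys the rule with sign $s$ if and only if $(-1)^{\sum_{j\in J}b_j}=s$ on every path, where $J$ indexes the encodings.
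\end{lemma}

A gate is \emph{idle} if $b_j=0$ on every path. Deleting idle gates changes neither the paths nor $f$. The \emph{pruned} circuit is the one with all idle gates deleted.

Some idle gates are found by a \emph{span test}. Start with the span $L$ of a set of strings and sweep through the gates. Gate $j$ passes if $P_j$ anticommutes with some element of $L$, and $L$ is then enlarged by $P_j$. By induction, $L$ is the span of the strings that walks can reach from the starting set. The \emph{backward test} starts from $O$ at the output. A gate that fails it is idle.

\subsection{A free input layer forces time reversal}
A circuit has a \emph{free input layer} if it begins with a bare upload on all qubits, followed on each qubit by trainable single-qubit rotations that can take $R_Y(x)|0\rangle$ to any pure state. A trainable $R_Y$ followed by a trainable $R_Z$ suffices. The initial frame $K$ leaves this layer as spin time reversal, $\Theta=Y^{\otimes n}K$, up to a phase.

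\begin{theorem}[Converse at any depth]\label{thm:free}
Let a circuit have a free input layer, followed by arbitrary fixed unitaries and gates with arbitrary Hermitian generators $H_j$. It obeys the rule with sign $s$ if and only if the $H_j$ can be replaced by Hermitian $\bar H_j$, without changing the function $f(x,\theta)$, so that $K$ is a frame with sign $s$.

For a gate-level circuit it suffices to delete the gates after the input layer that fail the backward test. The rule is then decidable in polynomial time.
\end{theorem}

The generator $\bar H_j$ is the average of $H_j$ under the frame, so any part of a gate that violates time reversal must be invisible to the readout. Some such step is needed. On two qubits, a free input layer with readout $Z_1$ has only odd frequencies. Appending $R_{Z_1Z_2}(\theta)$ destroys every frame and leaves $f$ unchanged.

\subsection{A broken rule cannot be restored}
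Amplitude damping can break the rule~\cite{source}. One might hope to cancel its effect with another noise source or a suitable gate. In fully rotated circuits this is impossible.

Consider a bare upload on all qubits followed by a layer of arbitrary trainable $SU(2)$ rotations. For $l=1,\dots,\ell$, apply a fixed unitary $W_l$, then a channel $\mathcal N_{l,q}$ on each qubit $q$, then another such trainable layer. The \emph{light cone} $\mathcal L_l$ is the set of qubits on which the readout, propagated back through trainable layer $l$, acts non-trivially for some parameter values.

\begin{theorem}[Local criterion with noise]\label{thm:noise}
Suppose each $\mathcal N_{l,q}$ is invertible as a linear map. The rule with sign $s$ holds if and only if every Pauli term of $O$ has $(-1)^{\mathrm{weight}}=s$ and, for all $l$ and all $q\in\mathcal L_l$,
\begin{enumerate}
\item[(i)] $\mathcal N_{l,q}$ is unital, and
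\item[(ii)] $W_l^\dagger X_qW_l$, $W_l^\dagger Y_qW_l$ and $W_l^\dagger Z_qW_l$ contain only Pauli terms of odd weight.
\end{enumerate}
\end{theorem}

For a graph of CZ gates, (ii) says that every qubit in the light cone has even degree, as on a ring. For a layer of two-qubit gates on disjoint pairs, it forces each gate that meets the light cone to be a product of single-qubit gates, possibly followed by a swap (Methods).

\subsection{Depth and interaction force a frame}
Both results use the fact that the input states span all Hermitian matrices. This fails with clean ancillas or a restricted first layer. Depth can take its place.

Join two generators by an edge when they anticommute. A set of generators is \emph{free-fermionic} if one can assign a pair of labels to each, so that two generators anticommute exactly when their pairs share exactly one label. This is the commutation pattern of Majorana bilinears $i\gamma_a\gamma_b$~\cite{chapman,gargiulo}. We call a set \emph{interacting} if its graph is connected and it is not free-fermionic. A \emph{round} is a run of consecutive gates whose generators produce the same Lie algebra as all of $P_1,\dots,P_G$. Let $U$ be the span of the $P_j$ in $V$, and let $r=\dim U^\perp$ count the independent Pauli strings that commute with every gate.

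\begin{theorem}[Converse at polynomial depth]\label{thm:deep}
There is an absolute constant $C$ with the following property. Consider a gate-level circuit with interacting generators, $r\le n-3$, and at least $Cn^3$ disjoint rounds. If $f\not\equiv0$, the circuit obeys the rule with sign $s$ if and only if the pruned circuit has a Pauli frame with sign $s$. Whether $f\equiv0$, which gates are idle, and whether the rule holds can all be decided in polynomial time.
\end{theorem}

The rounds need not repeat the same gates, and encodings may appear throughout the circuit. The algorithm consists of two span tests followed by the checker of~\cite{source}.

\paragraph{Repeated templates.} Suppose an interacting circuit repeats one layer of rotations and Clifford gates, and that the generators of any bare upload lie in the Lie algebra of the layers. Then every $4n^2$ consecutive layers form a round, even if the Clifford entangler has exponentially large order (Methods). For $r\le n-3$ the theorem therefore applies from polynomial depth onward.

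\paragraph{Reflection rules.} If the only encodings are a bare upload, the same proof shows that $f(-x)=\pm f(x)$ and $f(\pi-x)=\pm f(x)$ also come from Pauli frames, namely the angle-reversing ones of~\cite{source}.

\paragraph{The bound on $r$.} Some bound is necessary. Take $m\ge3$ system qubits, put $m-1$ of them in Bell pairs with untouched partners, and encode $x$ once on the last. Let the trainable gates generate $\mathfrak{su}(2^m)$ on the system. A non-identity Pauli readout on the system then has only the frequencies $\pm1$. No antiunitary commutes with all of $SU(2^m)$, and a unitary that does so fixes the readout, so no frame has sign $-1$. Here $r=n-1$.

\subsection{Free fermions have rules without symmetry}
\begin{theorem}[Hardness]\label{thm:hard}
Deciding whether a gate-level circuit obeys the rule with sign $-1$ is coNP-complete. This remains true for circuits with $f\not\equiv0$ that consist of a stabilizer-state preparation, one encoding gate, and layers of trainable $R_{Z_i}$ and $R_{X_iX_{i+1}}$ gates on a line. They can be chosen to have a connected graph, $r\le n-3$ and at least $Cn^3$ rounds. Among them are circuits of arbitrarily large depth that obey the rule but have no frame with sign $-1$, Pauli or otherwise, even after pruning.
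\end{theorem}

These circuits meet every hypothesis of Theorem~\ref{thm:deep} except that they are free-fermionic. With one encoding, the rule just says $c_0\equiv0$, so it is NP-hard to decide whether a single given frequency is present. Unless $\mathrm{NP}=\mathrm{coNP}$, no larger class of symmetries with short, efficiently checkable descriptions can account for all selection rules.

\section{Discussion}
In the regimes of Theorems~\ref{thm:free} and~\ref{thm:deep}, a negative answer from the frame checker, run after the span tests, proves that the rule fails. Theorem~\ref{thm:hard} shows that no polynomial-time procedure decides the rule for all gate-level circuits unless $\mathrm P=\mathrm{NP}$. The difference lies in what the gates conserve. Interacting generators confine a string that they move only through linear conditions and at most one quadratic condition over $\F$, and frames capture these. Free fermions conserve an integer, the Majorana degree, and the degrees present in a stabilizer group can encode the weights of a code.

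Theorem~\ref{thm:noise} supports the use of forbidden harmonics as a noise witness proposed in~\cite{source}. For the circuits it covers, non-unital noise in the light cone always shows up at some parameter values.

Several questions remain. Our results concern exact zeros and give no lower bound on the size of a coefficient that is present. We require offsets on all encodings after the first upload, because different paths can otherwise cancel. Theorem~\ref{thm:deep} does not treat disconnected graphs, and its depth bound, which we have not optimised, is far above the depths in the census of~\cite{source}.

\section{Methods}
\subsection*{Proof of Lemma~\ref{lem:path}}
If $v$ anticommutes with $P$, then $R_P(t)^\dagger vR_P(t)=\cos t\,v+\sin t\,iPv$. Otherwise $v$ is unchanged. So $f$ is a signed sum over paths of products, in which a gate with angle $t_j$ contributes $1$, $\cos t_j$ or $\sin t_j$ for $(b_j,a_j)=(0,0)$, $(1,0)$ or $(1,1)$.

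The factors from the gates after the bare upload determine their $a_j$, and hence the string just after the upload. The condition $v_0\in\Lambda$ then determines the rest of the path. For fixed $x$, distinct paths therefore carry orthogonal trigonometric monomials in $\theta$. The factor from the bare upload is a non-zero function of $x$, so no cancellation occurs. The shift $x\mapsto x+\pi$ multiplies the term of a path by $(-1)^{\sum_{j\in J}b_j}$. \qed

\subsection*{Proof of Theorem~\ref{thm:free}}
A frame implies the rule, so assume the rule. We treat the gates after the input layer in time order. Suppose the frame has been carried up to gate $j$, where it equals $F$, and put $\alpha(M)=F^{-1}MF$. This map is real-linear and multiplicative.

The state $\rho$ entering gate $j$ satisfies $\rho(x+\pi)=F\rho(x)F^{-1}$. For each fixed $x$ these states span the Hermitian matrices as the input rotations vary, because they form a unitary image of all pure product states. Let $B(x,\theta)$ be the readout propagated back to just before gate $j$. It does not depend on the input rotations, so the rule gives
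\begin{equation}\label{eq:B}
\alpha\big(B(x+\pi,\theta)\big)=s\,B(x,\theta).
\end{equation}

Let $\mathcal V$ be the real span of all $B(x,\theta)$, and let $D=[iH_j,\,\cdot\,]$. By~\eqref{eq:B}, $\alpha\mathcal V=\mathcal V$. Since $\partial_{\theta_j}B=DB$, also $D\mathcal V\subseteq\mathcal V$. Differentiating~\eqref{eq:B} in $\theta_j$ gives $\alpha D=D\alpha$ on $\mathcal V$. Hence
\[
[\alpha^m(iH_j),\,\cdot\,]=\alpha^mD\alpha^{-m}=D\quad\text{on }\mathcal V\qquad(m\ge0).
\]
The map $\alpha$ is orthogonal on the real space of anti-Hermitian matrices. The Ces\`aro means of $\alpha^m(iH_j)$ therefore converge to a matrix $i\bar H_j$ fixed by $\alpha$, and $[i\bar H_j,\,\cdot\,]=D$ on $\mathcal V$.

The readout propagated back to just after gate $j$ lies in $\mathcal V$, as one sees by setting the angle of that gate to zero. Since $\mathcal V$ is $D$-invariant, replacing $H_j$ by $\bar H_j$ changes neither $B$ nor $f$. The new gate commutes with $F$, so the frame passes through it and the induction continues. After the last gate,~\eqref{eq:B} reads $F^{-1}OF=sO$.

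For a gate-level circuit, first delete the later gates that fail the backward test. The others still pass. In the construction above $F$ is always a Pauli frame, so $\alpha(iP_j)=\pm iP_j$. The minus sign would give $\bar H_j=0$, and hence $D=0$ on $\mathcal V$. But $\mathcal V$ contains every string that a backward walk from $O$ brings to gate $j$, because distinct walks carry independent monomials. One of these strings anticommutes with $P_j$. Thus $\bar H_j=H_j$. \qed

\subsection*{Proof of Theorem~\ref{thm:noise}}
Conjugation by $\Theta$ multiplies a Pauli string by $(-1)^{\mathrm{weight}}$; call this sign its parity. Let $V_S$ be the real span of the strings with support exactly $S$. These spaces are pairwise inequivalent irreducible representations of $SU(2)^n$.

Let $\mathcal V_l$ be the real span of the readouts propagated back through trainable layer $l$, with the input layer numbered $0$. It is invariant under $SU(2)^n$, so it is a sum of spaces $V_S$, and $\mathcal L_l$ is the union of these sets $S$. As in~\eqref{eq:B}, the rule holds exactly when $\mathcal V_0$ has parity $s$. Also, $\mathcal V_\ell$ has parity $s$ exactly when $O$ does. It remains to show that $\mathcal V_{l-1}$ has parity $s$ if and only if $\mathcal V_l$ does and (i), (ii) hold at layer $l$.

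Let $\alpha$ be conjugation by the antiunitary $W_l\Theta W_l^\dagger$, and put $\mathcal N=\bigotimes_q\mathcal N_{l,q}$. Local rotations preserve parity. So $\mathcal V_{l-1}$ has parity $s$ exactly when $\alpha$ acts as $s$ on $\mathcal N^\dagger(V_S)$ for every $V_S\subseteq\mathcal V_l$. Condition (ii) says that $\alpha$ negates $\sigma_q=(X_q,Y_q,Z_q)$. Under (i) and (ii), $\mathcal N^\dagger(V_S)=V_S$ and $\alpha$ acts there as $(-1)^{|S|}$. This proves one direction.

For the other, note that $\mathcal N_{l,q}^\dagger$ is invertible and fixes $I$. It therefore maps the traceless Hermitian matrices onto
\[
\{a\cdot\sigma_q+(a\cdot t_q)I:\ a\in\mathbb R^3\}
\]
for some $t_q\in\mathbb R^3$, which vanishes exactly when the channel is unital. Fix $V_S\subseteq\mathcal V_l$. If $S$ is empty, then $s=1=(-1)^{|S|}$. Otherwise take $q\in S$. Choose unit vectors $a_p\perp t_p$ for $p\in S\setminus\{q\}$, and put $R=\prod_pa_p\cdot\sigma_p$, so that $R^2=I$. The matrices
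\[
M_a=(a\cdot\sigma_q+a\cdot t_q)R\in\mathcal N^\dagger(V_S)
\]
satisfy $\alpha(M_a)=sM_a$. Hence $\alpha$ fixes $[M_a,M_b]=2i(a\times b)\cdot\sigma_q$. Being antilinear, it negates $\sigma_q$. This proves (ii) for every $q\in S$. Now
\[
sM_a=\alpha(M_a)=(-1)^{|S|}(a\cdot\sigma_q-a\cdot t_q)R
\]
gives $s=(-1)^{|S|}$ and $t_q=0$. \qed

\paragraph{Two-qubit gates.} For a two-qubit gate $W$, (ii) gives $W^\dagger(a\cdot\sigma_q)W=A_a\otimes I+I\otimes B_a$, with $A_a,B_a$ traceless and linear in $a$. Squaring gives $A_a\otimes B_a=0$. A real vector space is not the union of two proper subspaces, so $A$ or $B$ vanishes identically. Thus $W$ maps one qubit algebra onto a qubit algebra, and it is a product gate up to a swap.

\subsection*{Orbits of interacting generators}
In this subsection $V$ is any $d$-dimensional space over $\F$ with a quadratic form $Q$. Its polar form $\ip vw=Q(v+w)+Q(v)+Q(w)$ may be degenerate. If $Q(u)=1$, the transvection $T_uv=v+\ip vu u$ is an involution preserving $Q$, and $gT_ug^{-1}=T_{gu}$ for every isometry $g$. Interacting sets are defined through the polar form, as above.

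We use one structural result, due to Seven~\cite{seven} and, in this form, Cuypers~\cite{cuypers}.
\begin{quote}
Every interacting subset of $Q^{-1}(1)$ contains six vectors that form a basis of a non-degenerate quadratic space $E$ of minus type, and whose transvections generate its orthogonal group $O(E)$, the Weyl group of type $E_6$.
\end{quote}
By Witt's theorem, $O(E)$ is transitive on the 36 vectors with $Q=1$ and on the 27 non-zero vectors with $Q=0$. We need the following property of $E$.
\begin{quote}
$(*)$ For $e\in E\setminus\{0\}$ and $\beta,\eta\in\F$, there is $e'\in E\setminus\{0,e\}$ with $\ip e{e'}=\beta$ and $Q(e')=\eta$.
\end{quote}
To check it, model $E$ by the three-qubit strings, with $Q$ the weight modulo 2. By transitivity we may take $e=ZII$ or $e=ZZI$. In both cases $XII$, $XIX$ and $IIX$ give $(\beta,\eta)=(1,1)$, $(1,0)$ and $(0,1)$, and $IZX$ gives $(0,0)$.

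That the set $\Omega$ below is one orbit is known~\cite{janssen,brown,ssvz,seven}. We give a proof because we also need short words.

\begin{lemma}\label{lem:orbit}
Let $S\subseteq Q^{-1}(1)$ be interacting, with span $U$, and let $o\notin U^\perp$. The set
\[
\Omega=\{v\in o+U:\ Q(v)=Q(o)\}\setminus U^\perp
\]
is invariant under the $T_P$, $P\in S$. There is a random word $\gamma$ of length $O(d^2)$ in these transvections such that $\Pr[\gamma v=v']\ge c/|\Omega|$ for all $v,v'\in\Omega$, where $c>0$ is absolute. In particular, $\Omega$ is one orbit.
\end{lemma}

\begin{proof}
The $T_P$ preserve $Q$ and the cosets of $U$, and they fix $U^\perp$ pointwise. This gives invariance. Write $V=E\oplus E^\perp$ and $U=E\oplus U_0$, with $U_0=U\cap E^\perp$. Elements of $O(E)$ act trivially on $E^\perp$ and are words of bounded length. Call a vector \emph{good} if its $E$-component is non-zero. Let $\Delta$ be the set of good vectors in $U$ with $Q=1$, so that $|\Delta|\le36|U_0|$.

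Let $v=e+p$ be good, with $p\in E^\perp$, and let $z\in U_0$. Apply $(*)$ with $\beta=1+\ip pz$ and $\eta=1+Q(z)$. This gives $u=e'+z\in\Delta$ with
\begin{equation}\label{eq:move}
T_uv=(e+e')+(p+z),\qquad e+e'\ne0.
\end{equation}
So one transvection from $\Delta$ adds any prescribed $z$ to the $E^\perp$-component and keeps the vector good.

\emph{Short words for $\Delta$.} In the graph of $S$, choose a shortest-path forest rooted at the generators not orthogonal to $E$. For $P\in S$ let $P=P^{(1)},\dots,P^{(l)}$ be its route to a root. This route is an induced subgraph whose Gram matrix has rank at least $l-1$, so $l\le d+1$. The vector
\[
u_P=P^{(1)}+\dots+P^{(l)}=T_{P^{(1)}}\cdots T_{P^{(l-1)}}P^{(l)}
\]
lies in $\Delta$, because only its last summand has a non-zero $E$-component. By conjugation, $T_{u_P}$ is a word of length $O(d)$.

Each $P$ equals $u_P$ or $u_P+u_{P^{(2)}}$, so the $u_P$ span $U$. Choose a basis $\{z_i\}$ of $U_0$ among their $U_0$-components. Conjugating by $O(E)$ shows that $T_u$ has length $O(d)$ for every $u\in\Delta$ whose $U_0$-component is some $z_i$. Now start from one of the six generators in $E$. At most $d$ moves~\eqref{eq:move} with $z=z_i$ produce any desired $U_0$-component, and an element of $O(E)$ then adjusts the $E$-component. Every $u\in\Delta$ is thus the image of a generator under a word of length $O(d^2)$. Hence $T_u$ has length $O(d^2)$.

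\emph{The random word.} Let $\gamma=T_{u_3}gT_{u_2}T_{u_1}$, with $u_1,u_2,u_3\in\Delta$ and $g\in O(E)$ independent and uniform. We claim that for $v\in\Omega$ at least $|U_0|/2$ choices of $u\in\Delta$ make $T_uv$ good. For good $v$ this follows from~\eqref{eq:move}. Otherwise $v\perp E$ and $v\not\perp U$, so half of the $z\in U_0$ have $\ip vz=1$, and any $u\in\Delta$ with such a component works.

So $T_{u_1}v$ and $T_{u_3}v'$ are both good with probability at least $72^{-2}$. Their $E^\perp$-components differ by an element of $U_0$. By~\eqref{eq:move}, some $u_2$ makes these components equal and keeps the first vector good. The two $E$-components are then non-zero with equal $Q$, and $g$ matches them with probability at least $1/36$. Therefore
\[
\Pr[\gamma v=v']\ge\frac1{72^2\cdot36^2\,|U_0|}.
\]
Counting the good vectors in $\Omega$ gives $|\Omega|\ge27|U_0|$, which completes the proof.
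\end{proof}

\subsection*{Proof of Theorem~\ref{thm:deep}}
We return to $V=\F^{2n}$. If $O\in U^\perp$, then $f$ is constant, all gates are idle, and the claims are immediate. Assume $O\notin U^\perp$.

\paragraph{Frames as linear functionals.} Let $y(v)$ be the number of $Y$ factors of $v$ modulo 2, so that $y(v+w)=y(v)+y(w)+\ip vw$. On $\hat V=V\oplus\F$ define
\[
Q(v,t)=y(v)+t,\qquad \hat v=(v,\,y(v)+1).
\]
The map $v\mapsto\hat v$ is a bijection onto $Q^{-1}(1)$, and $\widehat{v+w}=\hat v+\hat w$ when $v,w$ anticommute. A step of a walk thus either stays put or applies $T_{\hat P_j}$.

Associate to $F=P_FK^k$ the linear functional $\phi(v,t)=\ip{P_F}v+kt$. Every linear functional on $\hat V$ arises in this way. Conjugation by $F$ multiplies $iP$ by $(-1)^{\phi(\hat P)}$, and $F$ fixes the input exactly when $\phi$ vanishes on $\Lambda\oplus0$. Let $J'$ index the non-idle encodings, and put
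\[
\epsilon_j=\sum_{i\in J',\ i<j}\ip{P_i}{P_j}\qquad(1\le j\le G).
\]
Each encoding multiplies the frame by its generator. So $F$ is a frame of the pruned circuit, with some sign, exactly when
\begin{equation}\label{eq:frame}
\phi|_{\Lambda\oplus0}=0,\qquad\phi(\hat P_j)=\epsilon_j\quad\text{for every non-idle }j.
\end{equation}
This is the linear system of~\cite{source}.

Call $\sum_j\epsilon_ja_j\in\F$ the \emph{charge} of a walk. On a path, $v_i=O+\sum_{j>i}a_jP_j$, and hence
\[
\sum_{i\in J}b_i=\sum_{i\in J'}b_i=\sum_{i\in J'}\ip{P_i}O+\sum_j\epsilon_ja_j .
\]
By Lemma~\ref{lem:path}, the rule implies that all paths have the same charge. We will deduce~\eqref{eq:frame} from this. The resulting frame implies a rule, and its sign must be $s$ when $f\not\equiv0$.

\paragraph{Every round is interacting.} The Lie algebra of a set of strings is spanned by its \emph{closure} under sums of anticommuting pairs. Taking the closure has four elementary properties.
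\begin{itemize}
\item It preserves the span of the lifts $\hat P$.
\item It preserves connectivity, since $P+P'$ anticommutes with $P$.
\item It keeps two mutually commuting sets mutually commuting.
\item It preserves the free-fermionic property: assign to a new string $P+P'$ the symmetric difference of the two pairs.
\end{itemize}
A round has the same closure as the whole circuit. It is therefore interacting, and its lifts span $\hat U=\operatorname{span}\{\hat P_1,\dots,\hat P_G\}$. Lemma~\ref{lem:orbit} applies to every round and to the whole circuit, with $d=2n+1$ and the same orbit
\[
\Omega=\{v\in V:\ \hat v\in\hat O+\hat U\}\setminus U^\perp .
\]
All paths stay in $\Omega$.

\paragraph{Enough rounds connect any two strings of $\Omega$.} Let $R\subseteq\Omega$ with $|R|\le|\Omega|/2$, and take the random word $\gamma$ of some round. Lemma~\ref{lem:orbit} gives $\mathbb E|\gamma R\setminus R|\ge c|R|/2$. For permutations $g,h$ of $\Omega$,
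\[
|ghR\setminus R|\le|gR\setminus R|+|hR\setminus R|.
\]
So some generator $P$ of the round has $|T_PR\setminus R|\ge c'|R|/n^2$, with $c'>0$ absolute. Walks through the round that start in $R$ reach all of $R\cup T_PR$.

Since $|\Omega|\le4^n$, walks from a single string reach more than half of $\Omega$ within $O(n^3)$ rounds. The same holds backwards in time, and two such sets intersect. For $C$ large enough we can therefore split the circuit into a \emph{head}, one \emph{middle} round and a \emph{tail}, such that the head and the tail each contain a walk from any string of $\Omega$ to any other.

\paragraph{The starting strings.} Paths start in
\[
B=\Lambda\cap\Omega=A\setminus U^\perp,\qquad A=\{v\in\Lambda:\ (v,1)\in\hat O+\hat U\}.
\]
Suppose $A$ is non-empty. It is then a coset of $D=\{v\in\Lambda:(v,0)\in\hat U\}$, which has codimension at most one in $\Lambda\cap U$. Since $\Lambda^\perp=\Lambda$,
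\[
\dim(\Lambda\cap U)=2n-\dim(\Lambda+U^\perp)=n-r+\dim(\Lambda\cap U^\perp).
\]
With $r\le n-3$ this gives $|A|\ge4|\Lambda\cap U^\perp|$. So $B$ contains at least three quarters of $A$, and its affine hull is $A$. In particular, a path exists, and $f\not\equiv0$, exactly when $A\ne\emptyset$. Assume this from now on.

\paragraph{The charge has a potential.} Suppose all paths have charge $\kappa$. For $v\in\Omega$, let $\mu(v)$ be the charge of a walk through the head from $B$ to $v$. Such a walk exists. Any two have the same charge, because both become paths when we stay put in the middle round and append one fixed tail walk from $v$ to $O$. The same completion argument shows:
\begin{enumerate}
\item[(a)] every walk through the head and the middle round from $B$ to $v$ has charge $\mu(v)$;
\item[(b)] every walk through the tail from $v$ to $O$ has charge $\kappa+\mu(v)$.
\end{enumerate}
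Constant walks give $\mu=0$ on $B$. Let $j$ be in the middle round, and let $v\in\Omega$ anticommute with $P_j$. Walk through the head to $v$ and then move only at gate $j$. By (a),
\begin{equation}\label{eq:potential}
\mu(v+P_j)=\mu(v)+\epsilon_j .
\end{equation}

\paragraph{The potential is affine in $\hat v$.} Extend $Q$ to $\hat V\oplus\F$ by ignoring the last coordinate. The vectors $(\hat P_j,\epsilon_j)$ of the middle round form an interacting set there. By~\eqref{eq:potential}, their transvections preserve the graph $\{(\hat v,\mu(v)):v\in\Omega\}$.

Their span cannot contain $(0,1)$. If it did, Lemma~\ref{lem:orbit} would put $(\hat O,\mu(O))$ and $(\hat O,\mu(O)+1)$ in one orbit, although only the first lies in the graph. Hence there is a linear functional $\phi$ on $\hat U$ with $\phi(\hat P_j)=\epsilon_j$ throughout the middle round. The transvections of this round generate a group that is transitive on $\Omega$, so~\eqref{eq:potential} gives
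\begin{equation}\label{eq:affine}
\mu(v)+\mu(v')=\phi(\hat v+\hat v')\qquad(v,v'\in\Omega).
\end{equation}
Differences of elements of $B$ span $D$, and $\mu=0$ on $B$. Thus $\phi$ vanishes on $D\oplus0=\hat U\cap(\Lambda\oplus0)$. It therefore extends to a functional on $\hat V$ that vanishes on $\Lambda\oplus0$.

\paragraph{The remaining gates.} Let $j$ be a non-idle gate in the head. Some path brings to it a string $v$ that anticommutes with $P_j$. Follow that path up to gate $j$, either move there or not, and stay put for the rest of the head. The two walks end at $v+P_j$ and $v$, and their charges differ by $\epsilon_j$. By~\eqref{eq:affine}, $\phi(\hat P_j)=\epsilon_j$.

For a non-idle gate $j$ in the tail, choose a path that leaves it with a string $v$ anticommuting with $P_j$. Start the tail at $v$ or at $v+P_j$, stay put until gate $j$, and join the path there. By (b) and~\eqref{eq:affine}, again $\phi(\hat P_j)=\epsilon_j$. This proves~\eqref{eq:frame}.

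\paragraph{The algorithm.} Compute $A$ by Gaussian elimination. If it is empty, then $f\equiv0$ and all gates are idle. Otherwise run the span test forwards from $\operatorname{span}A=\operatorname{span}B$, and backwards from $O$. Every non-idle gate passes both tests. A gate in the head or the middle round that passes the forward test is non-idle, because the tail completes the witnessing walk to a path. A gate in the tail that passes the backward test is non-idle, because the head completes it. So the non-idle gates are exactly those that pass both tests. Solving~\eqref{eq:frame} and reading off the sign decides the rule. \qed

\paragraph{Reflection rules.} The derivation of~\eqref{eq:frame} used only that $\sum_j\epsilon_ja_j$ is constant on paths, so it holds for any $\epsilon\in\F^G$ with this property. With only a bare upload, $x\mapsto-x$ multiplies the term of a path by $(-1)^{\sum_{j\in J}a_j}$. Taking $\epsilon$ to be the indicator of $J$ gives a frame that reverses the encoding angles and commutes with the other retained gates. Adding the $\epsilon$ used above treats $x\mapsto\pi-x$.

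\paragraph{Repeated templates.} After the Clifford gates are commuted out, each layer is the image of the previous one under a fixed symplectic map $\tau$. Let $\Gamma_t\subseteq GL(V)$ be generated by the transvections of the first $t$ layers. Each strict increase at least doubles the order, so $\Gamma_{t+1}=\Gamma_t$ for some $t\le4n^2$. Then $\tau$ normalises $\Gamma_t$, and any $t$ consecutive layers generate the same group as all layers.

If $P,P'$ anticommute, then $T_PT_{P'}P=P'$. By connectivity, all generators of the layers lie in one orbit of this group. The closure of any $t$ consecutive layers is invariant under the group, so it contains that orbit. These layers therefore form a round.

\subsection*{Proof of Theorem~\ref{thm:hard}}
By Lemma~\ref{lem:path}, a path of the wrong parity certifies that the rule fails. The problem is therefore in coNP.

The following problem is NP-complete~\cite{bmvt}: given a binary linear code $\mathcal C_0$ by a parity-check matrix, and an integer $w\ge1$ not exceeding its length, does $\mathcal C_0$ contain a word of weight exactly $w$? Let $\mathrm{Rep}_k=\{0^k,1^k\}$ and form the direct sum
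\[
\mathcal C=\{0\}\oplus\mathrm{Rep}_w\oplus\mathcal C_0\oplus\mathrm{Rep}_{w+1}\oplus\mathrm{Rep}_{w+1}\oplus\mathrm{Rep}_{w+1},
\]
whose first summand has length one. Let $m$ be the length of $\mathcal C$. One of its words of weight $w$ is the word $u^*$ supported on $\mathrm{Rep}_w$, which has $u^*_1+u^*_2=1$. The others are the weight-$w$ words of $\mathcal C_0$ padded with zeros, and they have $u_1+u_2=0$.

Let $M$ be a full-rank $p\times m$ parity-check matrix of $\mathcal C$. On $n=m+p$ qubits, Hadamard and CNOT gates prepare
\[
|\psi\rangle=2^{-p/2}\sum_{t\in\F^p}|M^{\mathsf T}t\rangle|t\rangle .
\]
We treat $|\psi\rangle$ as the input, so that paths start in its stabilizer group. Its reduced state on the first $m$ qubits is the uniform mixture over $\mathcal C^\perp$. The stabilizers supported on these qubits are therefore exactly the strings $Z^u$ with $u\in\mathcal C$.

Apply the encoding $R_{X_1X_2}(x+\theta_1)$, followed by any number $\ell>4m$ of layers on the first $m$ qubits. Each layer consists of all trainable $R_{Z_i}$ and then all trainable $R_{X_iX_{i+1}}$. The readout is $O=Z_1\cdots Z_w$.

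Under the Jordan--Wigner map, $Z_i\propto\gamma_{2i-1}\gamma_{2i}$ and $X_iX_{i+1}\propto\gamma_{2i}\gamma_{2i+1}$. The generators are thus free-fermionic, their graph is connected, and every layer is a round. The strings commuting with all gates are generated by $Z_1\cdots Z_m$ and the strings on the last $p$ qubits. Hence $r=2p+1$ and $n-r=\dim\mathcal C-1\ge3$.

A string on the first $m$ qubits is, up to phase, a product over a subset of the $2m$ Majorana operators. A move of a walk transposes two adjacent indices, so it preserves the size of the subset. The string $Z^u$ has size $2|u|$, and $O$ has size $2w$. By odd--even transposition sorting, $2m$ layers suffice to carry any subset to any other of the same size. Paths therefore start at exactly the strings $Z^u$ with $u\in\mathcal C$ and $|u|=w$.

On such a path the encoding has $b_1=\ip{X_1X_2}{Z^u}=u_1+u_2$. The word $u^*$ shows that $f\not\equiv0$. By Lemma~\ref{lem:path}, the rule with sign $-1$ holds exactly when $\mathcal C_0$ has no word of weight $w$. The reduction remains polynomial with $\ell\ge Cn^3$, which proves coNP-hardness.

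Finally, take $w$ even and let $\mathcal C_0$ be a zero code, so that the rule holds for every $\ell>4m$. Layer $2m+1$ has at least $2m$ layers on each side, so every subset of size $2w$ occurs at each of its gates on some path. Since $0<2w<2m$, none of these gates is idle. A frame does not change after the encoding, and it must commute with $R_{Z_1}(t),\dots,R_{Z_w}(t)$ for all $t$. If it is unitary it fixes each $Z_i$, and if it is antiunitary it negates each. In both cases it fixes $O$, so its sign cannot be $-1$. \qed

\end{document}
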